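\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\SRF}{\mathrm{SRF}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\Tr}{Tr}

\title{\textbf{\large The Sharp Error Rate for Blind Recovery of Spread Signals\\ from Monotonically Distorted Coded Diffraction Patterns}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
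\maketitle

\begin{abstract}
A unit vector in $\CC^n$ is modulated by $L$ masks and blurred by a lens that passes $K$ frequencies. Its $m=LK\ge n$ Fourier intensities are recorded, without noise, through an unknown strictly increasing distortion. Mroueh showed that one bit comparisons between pairs of such patterns allow approximate recovery with no knowledge of the distortion or the lens. We determine how far the accuracy can be improved. For any non-adaptive masks, any estimator and most signals, some distortion forces an error of order $n/m^2$. This holds even if the lens is known and the slope of the distortion is within a fixed tolerance of one. Conversely, fix a signal with a constant fraction of its entries of magnitude at least of order $n^{-1/2}$, and a lens whose gain is comparable to its maximum on a constant fraction of the pass band. From $L\gtrsim n/K+\log n$ Gaussian masks, the one bit estimate followed by $O(\log\log m)$ linear programs has error $O(n/m^2)$ with high probability, although both lens and distortion are unknown. In particular $O(n/K+\log n)$ patterns give error $1/n$. Estimators that use only the one bit patterns cannot beat $n/m$.
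\end{abstract}

\section{Introduction}
\subsection{Phase Retrieval with an Unknown Detector and an Unknown Lens}
In coded diffraction imaging, a signal $x_0\in\CC^n$ is multiplied by known masks $w_1,\dots,w_L$ and the power spectrum of each product is recorded. Two parts of the instrument may be poorly calibrated. The lens has a point spread function (PSF) $h$, whose transform $\hat h$ vanishes outside a pass band $\Omega$ of $K\le n$ consecutive frequencies. The detector has a response $\theta$, of which we know only that it is strictly increasing. Combining the blur and distortion models of \cite{M}, we observe
\begin{equation}\label{eq:model}
b_{\ell,k}=\theta\bigg(|\hat h_k|^2\,\Big|\sum_{j=0}^{n-1}w_\ell[j]\,x_0[j]\,e^{-2\pi ijk/n}\Big|^2\bigg),\qquad \ell=1,\dots,L,\quad k\in\Omega .
\end{equation}
There are $m=LK$ measurements, and the super-resolution factor is $\SRF=n/K$. The band $\Omega$ is known. The scale and the global phase of $x_0$ are lost, so we take $\|x_0\|=1$ and measure errors up to phase. We study two questions.
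\begin{enumerate}\itshape
\item Accuracy: what is the smallest error that can be guaranteed for all distortions $\theta$ at once?
\item Blind super-resolution: how does this error depend on $\SRF$, and does it grow when $h$ is unknown?
\end{enumerate}

\noindent\textbf{Notations:} Throughout, $n\ge2$. The unit sphere $\Sph$ of $\CC^n$ carries the uniform probability measure. For $x,x'\in\Sph$ we set
\[
\dist(x,x')=\sqrt{1-|x^*x'|^2},
\]
which is within a factor $\sqrt2$ of $\min_\phi\|x-e^{i\phi}x'\|$. We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|\cdot\|_F$ for the Frobenius norm. A standard Gaussian vector or matrix has independent $\mathcal{CN}(0,1)$ entries. Estimators are Borel maps with values in $\Sph$. The positive constants $c,C$ may change from line to line. They are absolute in the lower bounds, and in the upper bound they may depend on the parameter $\alpha$ of Definition~\ref{def:spread}.

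\subsection{Previous Work}
\textbf{Undistorted Coded Diffraction Patterns.} Without distortion or blur, a fixed signal can be recovered exactly by semidefinite programming. For suitable bounded random masks, the sufficient number of patterns went from $O(\log^4n)$ \cite{CLS} to $O(\log^2n)$ \cite{GKK}, and recently to $O(\log n)$ \cite{HL}. These results use the numerical values of the intensities.

\smallskip
\noindent\textbf{One Bit Measurements.} Mroueh and Rosasco \cite{MR} removed an unknown distortion by comparing independent Gaussian intensities in pairs. For $m$ independent Gaussian one bit measurements, the optimal error is $n/m$ up to a logarithm. This was shown for linear measurements in \cite{JLBB}, and for real magnitudes compared with a known threshold by Chen and Yuan \cite{CY}.

\smallskip
\noindent\textbf{Recovery from Orderings.} Ranks are a classical way to remove an unknown monotone link \cite{Han}. The closest precedent for our rate is due to Nguyen, Goyal and Varshney \cite{NGV}. They encode a real vector by the ordering of its $m$ frame coefficients and decode by consistent reconstruction, including linear programming. In simulations they observe a mean squared error decaying as $m^{-4}$ in fixed dimension. The exponent of $m$ in our results is therefore anticipated by their work, which concerns linear measurements with a known frame. We know of no earlier guarantee faster than $n/m$ for phase retrieval under an arbitrary unknown increasing distortion.

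\subsection{One Bit Coded Diffraction Patterns}
Let $L=2r$ and define $a_{\ell,k}\in\CC^n$ by $a_{\ell,k}^*x=\sum_jw_\ell[j]x[j]e^{-2\pi ijk/n}$. Mroueh \cite{M} keeps the bits $y_{i,k}=\sign(b_{2i-1,k}-b_{2i,k})$, which depend neither on $\theta$ nor on the nonzero gains $|\hat h_k|$. His estimate is a leading eigenvector of
\begin{equation}\label{eq:C}
\hat C=\frac1{rK}\sum_{i=1}^r\sum_{k\in\Omega}y_{i,k}\big(a_{2i-1,k}a_{2i-1,k}^*-a_{2i,k}a_{2i,k}^*\big).
\end{equation}
For Gaussian masks and any fixed signal, he proves that the squared error is at most $\epsilon$ with high probability once $r\ge C\epsilon^{-2}\,\SRF^2\log^3n$.

\subsection{This Paper: Ranked Coded Diffraction Patterns}
The bits $y_{i,k}$ record $m/2$ comparisons, but the distortion preserves all $\binom m2$ of them. We keep the same acquisition and use the full ranking of the data.

It is not clear that the additional comparisons help. Most of them involve two different frequencies, so they depend on the unknown PSF. Moreover, all entries of a pattern are generated by one mask, so the measurements are far from independent. We show that for spread signals and regular lenses neither difficulty changes the order of the error.

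\section{Main Results}
We start with the lower bound, which needs no assumption on the masks. Let $\Theta_\eta$ be the set of functions $\theta$ on $[0,\infty)$ with $\theta(0)=0$ and all difference quotients in $[1-\eta,1+\eta]$.

\begin{theorem}[Lower Bound for Arbitrary Masks]\label{th:lower}
Fix any $a_1,\dots,a_m\in\CC^n$ and $0<\eta\le1/2$.
\begin{enumerate}
\item For every estimator $\hat x:\RR^m\to\Sph$ and every $x_0\in\Sph$ outside a set of measure at most $1/10$, there is $\theta\in\Theta_\eta$ such that the data $b_p=\theta(|a_p^*x_0|^2)$ give
\[
\dist(\hat x(b),x_0)>c\,\eta\min\{1,n/m^2\}.
\]
\item An estimator that sees only the signs of $R$ prescribed differences $|a_p^*x_0|^2-|a_q^*x_0|^2$ has error larger than $c\min\{1,n/R\}$ outside a set of measure at most $1/10$.
\end{enumerate}
\end{theorem}

Taking the vectors $|\hat h_k|a_{\ell,k}$ gives model \eqref{eq:model} with a known PSF. The distortion in part 1 may depend on the masks and the signal, so the theorem limits guarantees that hold for all $\theta$ at once. The guarantee of \cite{M} is of this kind, and so is ours. For the latter we need two assumptions.

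\begin{definition}[Spread Signals and Regular Lenses]\label{def:spread}
Let $0<\alpha\le1$. A signal $x_0\in\Sph$ is \emph{$\alpha$-spread} if $|x_0[j]|^2\ge\alpha/n$ for at least $\alpha n$ indices $j$. A PSF is \emph{$\alpha$-regular} if $\hat h$ has no zero in $\Omega$ and $|\hat h_k|\ge\alpha\max_\Omega|\hat h|$ for at least $\alpha K$ frequencies $k\in\Omega$.
\end{definition}

A spread signal may have large spikes and large empty regions. No smoothness of $\hat h$ is required.

\begin{theorem}[Blind Recovery from Ranks]\label{th:upper}
For every $\alpha\in(0,1]$ there is $C_\alpha\ge1$ with the following property. Fix an $\alpha$-spread $x_0$ and an $\alpha$-regular $h$. Draw an even number $L\ge C_\alpha(\SRF+\log n)$ of independent standard Gaussian masks. With probability at least $1-n^{-2}$, for every strictly increasing $\theta$, the output $\hat x$ of Algorithm~\ref{alg} on the data \eqref{eq:model} satisfies
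\[
\dist(\hat x,x_0)\le C_\alpha\frac n{m^2}=C_\alpha\frac{\SRF^2}{nL^2}.
\]
The algorithm does not use $\theta$, $h$ or $\alpha$. It computes one eigenvector and solves $2\lceil\log_2\log_2m\rceil$ linear programs with $O(m)$ variables and constraints.
\end{theorem}

The two theorems match. For Gaussian masks, call an accuracy $\epsilon$ \emph{achievable} if some estimator has the following guarantee: for each $\alpha$-spread $x_0$ and $\alpha$-regular $h$, on an event of probability at least $1/2$, its error is at most $\epsilon$ for every strictly increasing $\theta$.

\begin{corollary}[Sharp Rate]\label{cor:sharp}
Let $\alpha\le1/4$ and let $L\ge C_\alpha(\SRF+\log n)$ be even. The infimum $\epsilon_*$ of the achievable accuracies satisfies
\[
c\,\frac{\SRF^2}{nL^2}\le\epsilon_*\le C_\alpha\frac{\SRF^2}{nL^2}.
\]
The lower bound persists if $h$ is given to the estimator.
\end{corollary}

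Thus not knowing a regular PSF costs only a constant factor. Already at the smallest $L$ allowed in Theorem~\ref{th:upper} we have $m\ge C_\alpha n$, and the error is at most $1/n$. By contrast, part 2 of Theorem~\ref{th:lower} with $R=m/2$ shows that, for large $n$, any decoder of the one bit patterns needs $L\ge c\,n\,\SRF$ masks to reach this accuracy on most signals.

Some assumption on the signal is necessary, because of the structure of the Fourier transform.

\begin{corollary}[Concentrated Signals]\label{cor:spiky}
Let $n_0\ge2$ divide $n$, let $|\hat h|=1$ on $\Omega$, and let $0<\eta\le1/2$. For any $L$ masks and any estimator, some signal supported on the multiples of $n/n_0$ and some $\theta\in\Theta_\eta$ give an error larger than $c\eta/(n_0L^2)$.
\end{corollary}

For even $n$ and $\SRF=1$, the choice $n_0=2$ gives an error of order $n$ times the rate for spread signals.

\subsection{Discussion and Perspectives}
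\subsubsection{Discussion}
The rate has a simple explanation. About $m^2\delta$ pairs of intensities lie within $\delta$ of each other, and only these near ties can detect a perturbation of size $\delta$. About $n$ of them are needed to detect it in every direction.

The main work is to show that no direction escapes the near ties, although the same masks create the ties and determine how they react to a perturbation. We first prove that $O(\SRF+\log n)$ patterns look Gaussian in all directions at once. We then isolate a part of the randomness of the masks that reshuffles the near ties while barely changing these reactions. Finally, an error in the PSF enters only through the two sets of frequencies on which it is above or below its median. There are at most $4^K$ such pairs of sets, which is why blindness does not change the rate.

\subsubsection{Perspectives}
\textbf{Number of Masks.} For $L<\SRF$ the measurement map has a kernel. We do not know whether the additional term $\log n$ in Theorem~\ref{th:upper} is needed.

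\smallskip
\noindent\textbf{Noise and Uniformity.} Theorem~\ref{th:upper} concerns a fixed signal and a deterministic distortion. It does not cover the stochastic noise models of \cite{M}, under which near ties are unreliable, nor recovery of all signals from one draw of the masks.

\subsection{Roadmap}
Section~\ref{sec:rank} introduces the refinement step and derives Theorem~\ref{th:upper} from four propositions. Section~\ref{sec:lower} proves the lower bounds and the corollaries. Section~\ref{sec:alg} states the algorithm. Section~\ref{sec:proofs} contains the remaining proofs.

\section{Ranking Coded Diffraction Patterns}\label{sec:rank}
\subsection{Preliminary Matrix Notation}
Write $s=\SRF$ and $g_k=|\hat h_k|$. Scaling $h$ does not change the ranking, so we assume $\max_k g_k=1$. Measurements are indexed by $p=(\ell,k)$, and $k(p)$ is the frequency of $p$. Let $E_k$ be the diagonal matrix with entries $e^{-2\pi ijk/n}$. For $V\in\CC^{L\times n}$ define $A_V:\CC^n\to\CC^m$ by
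\[
(A_Vx)_{\ell,k}=(VE_kx)_\ell .
\]
Let $W$ be the matrix whose rows are the masks, and put
\[
A=A_W,\qquad u=Ax_0,\qquad \beta_p=\log(g_{k(p)}|u_p|),\qquad \psi_p^V(z)=\re\Big(\frac{\overline{u_p}}{|u_p|}(A_Vz)_p\Big).
\]
The numbers $\beta_p$ are ordered like the data $b_p$. The derivative of $\beta_p$ as $x_0$ moves in the direction $z$ is $\psi_p^W(z)/|u_p|$.

Partition the coordinates into the $K$ \emph{blocks} $\{j:\lfloor jK/n\rfloor=t\}$, $0\le t<K$, each of size at most $\lceil s\rceil$. For a block $B$, let $V_B$ consist of the corresponding columns of a mask matrix. Let $x_B$ or $X_B$ consist of the corresponding rows of a signal or a matrix of signals.

\begin{lemma}[Block Bound]\label{lem:block}
\begin{enumerate}
\item For all $V$ and $x$, $\ \|A_Vx\|^2\le e^{4\pi}K\sum_B\|V_B\|^2\|x_B\|^2$.
\item Let $L\ge s+\log n$. Let $\zeta\in\CC^{L\times D}$ have independent centered entries of subgaussian norm at most $\sigma$, and fix $\Gamma\in\CC^{D\times n}$. With probability at least $1-e^{-L}$, $\ \|A_{\zeta\Gamma}\|\le C\sigma\|\Gamma\|\sqrt m$, where $C$ is absolute.
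\end{enumerate}
\end{lemma}

Let $T_0$ contain, for each frequency, the indices of the $L/2$ largest measurements at that frequency. For fixed $k$ the $u_{\ell,k}$ are independent $\mathcal{CN}(0,1)$, with $\PP(|u_p|\ge\frac12)>\frac34$ and $\PP(|u_p|\ge3)<\frac14$. By Hoeffding's inequality and Lemma~\ref{lem:block}, if $L\ge s+\log n$, then with probability at least $1-3ne^{-cL}$,
\begin{equation}\label{eq:basic}
\|A\|\le C_0\sqrt m\qquad\text{and}\qquad\{p:|u_p|\ge3\}\subset T_0\subset\{p:|u_p|\ge\tfrac12\},
\end{equation}
where $C_0$ is absolute.

\subsection{Refinement by Linear Programming}
We linearize the logarithmic amplitudes at the current estimate and fit them to the observed ranking, leaving the logarithmic gains free. This is a Gauss--Newton step for a convex composite problem. See \cite{DR} for such steps in undistorted phase retrieval.

\begin{definition}[Refinement Step]\label{def:step}
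Given $x\in\Sph$, let $v=Ax$ and $T=\{p\in T_0:|v_p|\ge\frac12\}$. Solve
\begin{equation}\label{eq:LP}
\begin{aligned}
&\min_{d\in\CC^n,\ \lambda\in\RR^\Omega,\ t\in\RR^T}\ \sum_{p\in T}\Big|\log|v_p|+\re\frac{(Ad)_p}{v_p}+\lambda_{k(p)}-t_p\Big|\\
&\text{subject to }\ x^*d=0,\qquad t_p\le t_q\ \text{ whenever }\ b_p\le b_q .
\end{aligned}
\end{equation}
For any minimizer, set $x^+=(x+d)/\|x+d\|$.
\end{definition}

\subsection{Theoretical Analysis: Gaussian Approximation and Near Ties}
For $Y\in\CC^{L\times2}$, let $\mu[Y]$ be the empirical measure of the $r$ points of $\CC^4$ obtained by joining rows $2i-1$ and $2i$. Let $\gamma$ be the standard Gaussian measure on $\CC^4$. Let $\mathsf W_2^2(\mu,\gamma)$ be the least mean squared distance over all couplings of $\mu$ and $\gamma$.

\begin{proposition}[Uniform Gaussian Approximation]\label{pr:gauss}
Let $0<\varepsilon<1$ and $L\ge C_\varepsilon(s+\log n)$. With probability at least $1-2e^{-c_\varepsilon L}$, every $X\in\CC^{n\times2}$ with orthonormal columns satisfies
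\begin{equation}\label{eq:gauss}
\frac1K\sum_{k\in\Omega}\mathsf W_2^2\big(\mu[WE_kX],\gamma\big)\le\varepsilon .
\end{equation}
\end{proposition}

\begin{proposition}[Initialization]\label{pr:init}
For every $\delta_0>0$ there is $\varepsilon>0$, depending only on $\delta_0$, such that on the event of Proposition~\ref{pr:gauss} every leading unit eigenvector $x$ of $\hat C$ satisfies $\dist(x,x_0)\le\delta_0$.
\end{proposition}

The next proposition is the core of the argument. It says that an error $z$ in the signal pushes many near ties in the wrong direction, whatever the error $\tau$ in the logarithmic gains.

\begin{proposition}[Near Ties]\label{pr:ties}
Let $x_0$ be $\alpha$-spread and $h$ be $\alpha$-regular. There are $0<c_1\le1\le C_1$, depending only on $\alpha$, with the following property. Let $L\ge C_1(s+\log n)$ and let $M$ be an integer with $C_1n\le M\le c_1m$. With probability at least $1-C_1e^{-c_1L}-e^{-M/2}$, for every unit $z\perp x_0$ and every $\tau\in\RR^\Omega$ there are $M$ disjoint pairs $(p,q)$ such that $|u_p|,|u_q|\in[3,9/\alpha]$ and
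\begin{equation}\label{eq:ties}
0<\beta_q-\beta_p\le\frac{C_1M}{m^2},\qquad\tau_{k(p)}\ge\tau_{k(q)},\qquad\psi_p^W(z)\ge1,\qquad\psi_q^W(z)\le-1 .
\end{equation}
\end{proposition}

\begin{proposition}[Quadratic Convergence]\label{pr:step}
There is $C_2\ge2$, depending only on $\alpha$, with the following property. Assume \eqref{eq:basic} and the conclusion of Proposition~\ref{pr:ties} for some $M\le m$. If $\delta=\dist(x,x_0)\le M/(C_2m)$, then
\[
\dist(x^+,x_0)\le C_2\max\Big\{\frac mM\,\delta^2,\ \frac M{m^2}\Big\}.
\]
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{th:upper}]
Set
\[
M_1=\lfloor c_1m\rfloor,\qquad M_2=\lceil n\max\{C_1,2C_2^2,10\}\rceil,\qquad\delta_0=\frac{c_1}{4C_2}.
\]
Since $m\ge C_\alpha n$, a large $C_\alpha$ ensures $M_2\le M_1$ and $M_1\ge c_1m/2$. It also ensures that \eqref{eq:basic}, the conclusion of Proposition~\ref{pr:init}, and the conclusion of Proposition~\ref{pr:ties} for $M_1$ and $M_2$ hold together with probability at least $1-n^{-2}$.

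For $M\in\{M_1,M_2\}$, consider the rescaled error $y=C_2m\dist(x,x_0)/M$. Proposition~\ref{pr:step} says that $y\le1$ implies $y^+\le\max\{y^2,C_2^2/m\}$, and we have $C_2^2/m\le1/2$. Starting from $y\le1/2$, after $t_0=\lceil\log_2\log_2m\rceil$ steps we therefore have $y\le C_2^2/m$, that is, $\dist(x,x_0)\le C_2M/m^2$.

The initial point has $y\le1/2$ for $M=M_1$. After $t_0$ steps the error is at most $C_2/m$, which gives $y\le1/2$ for $M=M_2$. After $t_0$ further steps the error is at most $C_2M_2/m^2\le C_\alpha n/m^2$. The algorithm uses only the ranking of the data, so this holds for every $\theta$.
\end{proof}

\section{From Small Distortions to Lower Bounds}\label{sec:lower}
Fix forms $Q_1,\dots,Q_R$ of the type $Q(x)=|a^*x|^2-|a'^*x|^2$, and fix $0<\eta\le1/2$. Call $x'\in\Sph$ \emph{confusable} with $x\in\Sph$ if $|Q_i(x')-Q_i(x)|\le\eta|Q_i(x)|$ for all $i$.

\begin{lemma}\label{lem:confuse}
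Let $\Psi:\Sph\to\Sph$ be Borel. For every $x$ outside a set of measure at most $1/10$, some $x'$ confusable with $x$ satisfies $\dist(\Psi(x'),x)>c\eta\min\{1,n/R\}$.
\end{lemma}

\begin{proof}
Let $\xi,z\in\CC^n$ be independent standard Gaussian vectors. For a small absolute constant $c_0$, put
\[
\delta=c_0\eta\min\{1,n/R\},\qquad y=\xi+\delta z,\qquad x=\xi/\|\xi\|,\qquad x'=y/\|y\| .
\]
Suppose that
\begin{equation}\label{eq:rel}
|Q(y)-Q(\xi)|\le\tfrac\eta3|Q(\xi)|\quad\text{for } Q=Q_1,\dots,Q_R\text{ and for }Q=\|\cdot\|^2 .
\end{equation}
Then $x'$ is confusable with $x$, because $\frac{1+\eta/3}{1-\eta/3}\le1+\eta$ and $\frac{1-\eta/3}{1+\eta/3}\ge1-\eta$.

\smallskip
\noindent\textbf{The probability of confusion.} Discard the zero forms. Each remaining form can be rescaled to $Q_i(\xi)=\lambda|v^*\xi|^2-\lambda'|v'^*\xi|^2$, with $v,v'$ orthonormal, $\lambda,\lambda'\ge0$ and $\max\{\lambda,\lambda'\}=1$. Let $P_i$ project onto the span of $v,v'$, and set $\rho_i=|Q_i(\xi)|/\|P_i\xi\|\le\|P_i\xi\|$. We have
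\[
|Q_i(y)-Q_i(\xi)|\le\delta\|P_iz\|\big(2\|P_i\xi\|+\delta\|P_iz\|\big).
\]
Hence \eqref{eq:rel} holds for $Q_i$ if $\delta\|P_iz\|\le\eta\rho_i/9$. For this it suffices that the real and imaginary parts of $v^*z$ and $v'^*z$ are at most $\eta\rho_i/(18\delta)$ in absolute value.

\v{S}id\'ak's inequality \cite{Sidak} states that centered jointly Gaussian real variables satisfy $\PP(|Z_j|\le t_j\ \forall j)\ge\prod_j\PP(|Z_j|\le t_j)$. Let $\varphi(t)=-\log\PP(|\mathcal N(0,\frac12)|\le t)$, which is integrable on $(0,\infty)$. Given $\xi$, condition \eqref{eq:rel} holds for all the $Q_i$ with probability at least $e^{-\Sigma}$, where
\[
\Sigma=4\sum_i\varphi\big(\eta\rho_i/(18\delta)\big).
\]
The ratio $Q_i(\xi)/\|P_i\xi\|^2$ is uniform on $[-\lambda',\lambda]$ and independent of $\|P_i\xi\|$. So $\rho_i$ has density at most $2\,\EE\|P_i\xi\|^{-1}=\sqrt\pi$, and $\EE\Sigma\le CR\delta/\eta\le Cc_0n$.

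Let $\mathcal G=\{\xi:\Sigma\le n,\ c_0n\le\|\xi\|^2\le40n\}$. Markov's inequality and $\EE\|\xi\|^{-2}=1/(n-1)$ give $\PP(\xi\notin\mathcal G)\le1/20$ for small $c_0$. Also $\PP(\|z\|^2>6n)\le2^ne^{-3n}\le e^{-n}/2$. If $\xi\in\mathcal G$ and $\|z\|^2\le6n$, then $\delta\|z\|\le\eta\sqrt{6c_0}\,\|\xi\|\le\eta\|\xi\|/9$, so \eqref{eq:rel} holds for $\|\cdot\|^2$. Therefore
\begin{equation}\label{eq:conf}
\PP(x'\text{ is confusable with }x\mid\xi)\ge e^{-n}/2\qquad\text{for }\xi\in\mathcal G .
\end{equation}

\noindent\textbf{The probability of success.} Given $y$, the vector $\xi$ is Gaussian with covariance $\frac{\delta^2}{1+\delta^2}I_n\succeq\frac{\delta^2}2I_n$. If $\xi\in\mathcal G$ and $\dist(\Psi(x'),x)\le\epsilon$, the projection of $\xi$ on $\Psi(x')^\perp$ has squared norm at most $40n\epsilon^2$. Multiplying the volume of this ball in $\CC^{n-1}$ by the maximum of the conditional density gives
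\[
\PP\big(\xi\in\mathcal G,\ \dist(\Psi(x'),x)\le\epsilon\big)\le\frac{(80n\epsilon^2/\delta^2)^{n-1}}{(n-1)!}\le\Big(\frac{160e\,\epsilon^2}{\delta^2}\Big)^{n-1}\le\frac{e^{-n}}{40}
\]
for $\epsilon=c\delta$. By Markov's inequality, the $\xi\in\mathcal G$ for which $\PP(\dist(\Psi(x'),x)\le\epsilon\mid\xi)\ge e^{-n}/2$ have probability at most $1/20$.

Together with \eqref{eq:conf}, this shows that outside a Borel set of $\xi$ of probability at most $1/10$, the vector $x'$ has positive conditional probability of being confusable with $x$ and satisfying $\dist(\Psi(x'),x)>\epsilon$. Since $x$ is uniform on $\Sph$, the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lower}]
For part 1, add the vector $a_0=0$. Apply Lemma~\ref{lem:confuse} to all $\binom{m+1}2\le m^2$ differences, with $\Psi(x')=\hat x\big((|a_p^*x'|^2)_{p=1}^m\big)$. If $x'$ is confusable with $x_0$, the assignment $|a_p^*x_0|^2\mapsto|a_p^*x'|^2$ is well defined, fixes $0$, and has difference quotients in $[1-\eta,1+\eta]$. Interpolate it linearly and continue it with slope one. This gives $\theta\in\Theta_\eta$ for which $\hat x(b)=\Psi(x')$.

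For part 2, apply the lemma to the $R$ prescribed differences with $\eta=1/2$, letting $\Psi(x')$ be the estimate computed from the signs of $x'$. Confusable signals have the same signs.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sharp}]
The upper bound is Theorem~\ref{th:upper}. For uniform $x_0$ we have $\PP(|x_0[j]|^2<\alpha/n)=1-(1-\alpha/n)^{n-1}\le\alpha$. By Markov's inequality, the signals that are not $\alpha$-spread have measure at most $\alpha/(1-\alpha)\le1/3$. Fix a regular $h$. An achievable accuracy is then attained, for all $\theta$, with probability at least $1/3$ over $x_0$ and the masks. Theorem~\ref{th:lower} with $\eta=1/2$ and Fubini's theorem bound this probability by $1/10$ for accuracies below $cn/m^2$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:spiky}]
On the $n_0$-dimensional space of such signals, $a_{\ell,k}^*x$ depends on $k$ only modulo $n_0$. The data are therefore copies of at most $Ln_0$ intensities. Projecting an estimate on this space and normalizing does not increase its error. Now apply Theorem~\ref{th:lower} in dimension $n_0$.
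\end{proof}

\section{Algorithm and Computations}\label{sec:alg}
Algorithm~\ref{alg} collects the steps. After sorting the data, the order constraints in \eqref{eq:LP} need only be imposed between neighbours. With one slack variable for each absolute value, \eqref{eq:LP} is a linear program with $O(m)$ variables and constraints. It is feasible and bounded below, so it has a minimizer. Our analysis assumes that the eigenvector and the minimizers are computed exactly.

\begin{algorithm}[ht]
\caption{RankedCDP}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input:} the masks, the band $\Omega$ and the ranking of the $b_p$.
\State $x\gets$ a leading unit eigenvector of the one bit matrix $\hat C$ in \eqref{eq:C}.
\For{$2\lceil\log_2\log_2m\rceil$ rounds}
\State $x\gets x^+$, as in Definition~\ref{def:step}.
\EndFor
\State \textbf{return} $\hat x=x$.
\end{algorithmic}
\end{algorithm}

\section{Proofs}\label{sec:proofs}
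Besides the inequalities of Hoeffding and McDiarmid, we use the following results.
\begin{itemize}
\item[(F1)] \emph{Talagrand's transport inequality} \cite{Tal}. Let $V$ have density $f$ with respect to the standard Gaussian measure on $\CC^D$. The Knothe--Rosenblatt map, which depends measurably on $f$, sends $V$ to a standard Gaussian vector $G$ with $\EE\|V-G\|^2\le\EE\log f(V)$. (The real coordinates have variance $1/2$.)
\item[(F2)] \emph{Restricted invertibility} \cite{BT}. A matrix $U$ with $N$ unit columns has a set of at least $cN/\|U\|^2$ columns whose Gram matrix is at least $c$ times the identity, where $c>0$ is absolute.
\item[(F3)] \emph{The Vapnik--Chervonenkis bound} \cite{VC}. As $f$ ranges over a real vector space of functions of dimension $D$, the sets $\{f\ge0\}$ have at most $\sum_{i\le D}\binom ti$ traces on any $t$ points. For $0<\nu\le1$ this sum is at most $\nu^{-D}e^{\nu t}$.
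\item[(F4)] Convergence in $\mathsf W_2$ is equivalent to weak convergence together with convergence of second moments \cite[Theorem 6.9]{Vil}. Consequently, for standard Gaussian $Y\in\CC^{L\times2}$, the quantity $\varepsilon_L=\EE\,\mathsf W_2^2(\mu[Y],\gamma)$ tends to $0$ as $L\to\infty$.
\end{itemize}

\begin{proof}[Proof of Lemma~\ref{lem:block}]
After multiplying the entries of $x$ by phases, we may assume $\Omega=\{0,\dots,K-1\}$. For $j$ in the $t$-th block write $jK/n=t+\vartheta_j$ with $0\le\vartheta_j<1$. Then
\[
e^{-2\pi ijk/n}=e^{-2\pi itk/K}\sum_{q\ge0}\frac{(-2\pi ik/K)^q}{q!}\,\vartheta_j^q .
\]
By Parseval's identity on $\mathbb Z/K\mathbb Z$, the $q$-th term contributes to $A_Vx$ a vector of norm at most $\frac{(2\pi)^q}{q!}\big(K\sum_B\|V_B\|^2\|x_B\|^2\big)^{1/2}$. Summing over $q$ proves part 1.

For unit $v\in\CC^L$ and $v'\in\CC^B$, the variable $v^*(\zeta\Gamma)_Bv'$ has subgaussian norm at most $C\sigma\|\Gamma\|$. Since $|B|\le L$, both spheres have $\frac14$-nets of size at most $9^{2L}$. There are $K\le e^L$ blocks. A union bound gives $\max_B\|(\zeta\Gamma)_B\|\le C\sigma\|\Gamma\|\sqrt L$ with probability at least $1-e^{-L}$. Now apply part 1.
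\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:gauss}]
We use a sequential coupling in the manner of Marton \cite{Mar} and Talagrand \cite{Tal}, revealing the blocks in an order chosen by the worst $X$.

Let $\mathcal B$ be the event that $\|A\|\le C_0\sqrt m$ and \eqref{eq:gauss} fails for some $X$. Suppose that $\PP(\mathcal B)=e^{-\Lambda}>0$. It suffices to prove $\Lambda\ge c_\varepsilon L$. From now on, expectations are conditional on $\mathcal B$. Choose a violating $X=X(W)$ measurably from a countable dense set.

\smallskip
\noindent\textbf{Rounding.} Fix $0<\rho<1/10$. In each block of $(1-3\rho)X$, round the direction to a $\rho$-net of the Frobenius unit sphere, and round the norm down to a multiple of $\rho/\sqrt K$. The total Frobenius error is at most $3\rho$. The resulting matrix $\tilde X$ satisfies
\begin{equation}\label{eq:round}
\|\tilde X\|\le1,\qquad\|\tilde X-X\|_F\le8\rho,\qquad\Tr(I_2-\tilde X^*\tilde X)\le23\rho .
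\end{equation}
List the blocks as $B_1,\dots,B_K$ so that the weights $a_t=\|\tilde X_{B_t}\|_F^2$ are nonincreasing. They sum to at most $2$. Put $\xi_t=(B_t,\tilde X_{B_t})$ and $V_t=W_{B_t}$. Each label $\xi_t$ takes at most $e^H/K$ values, where $H=C_\rho(s+\log n)$.

\smallskip
\noindent\textbf{Bounding the entropy.} Reveal $\xi_1,V_1,\xi_2,V_2,\dots$ in this order, and let $\mathcal G_t$ be generated by everything up to and including $\xi_t$. Let $q_t$ be the conditional probability of the observed $\xi_t$, given what precedes it. Let $f_t$ be the conditional density of $V_t$ given $\mathcal G_t$, relative to the standard Gaussian measure and evaluated at $V_t$.

Before conditioning on $\mathcal B$, any fixed distinct blocks of $W$ are independent standard Gaussian matrices. Hence the joint density of $(\xi_1,V_1,\dots,\xi_t,V_t)$, relative to counting and Gaussian measure, is at most $e^\Lambda$. In other words, almost surely
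\[
\sum_{t'\le t}\log(q_{t'}f_{t'})\le\Lambda\qquad\text{for every }t .
\]
Since the $a_t$ are nonnegative and nonincreasing, summation by parts gives $\sum_ta_t\log(q_tf_t)\le a_1\Lambda\le2\Lambda$. Moreover $\log(1/q_t)\le H+e^{-H}/q_t$ and $\EE(1/q_t)\le e^H/K$. Therefore
\begin{equation}\label{eq:entropy}
\EE\sum_ta_t\log f_t\le2\Lambda+2H+2 .
\end{equation}

\noindent\textbf{Coupling.} Apply (F1) conditionally on $\mathcal G_t$. It gives a function $G_t$ of $\mathcal G_t$ and $V_t$ that is standard Gaussian given $\mathcal G_t$, with $\EE(\|V_t-G_t\|_F^2\mid\mathcal G_t)\le\EE(\log f_t\mid\mathcal G_t)$. Define $G\in\CC^{L\times n}$ by $G_{B_t}=G_t$. As $a_t$ is $\mathcal G_t$-measurable, Lemma~\ref{lem:block} and \eqref{eq:entropy} give
\begin{equation}\label{eq:couple}
\EE\,\frac1m\sum_k\|(W-G)E_k\tilde X\|_F^2\le\frac CL\,\EE\sum_ta_t\|V_t-G_t\|_F^2\le\frac{C(\Lambda+H+1)}L .
\end{equation}

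Take an independent standard Gaussian $G_{K+1}\in\CC^{L\times2}$ and set
\[
Y_k=GE_k\tilde X+G_{K+1}(I_2-\tilde X^*\tilde X)^{1/2}.
\]
We claim that each $Y_k$ is exactly standard Gaussian. Write $Y_k=\sum_{t\le K+1}G_tD_t$, with $D_t=(E_k\tilde X)_{B_t}$ for $t\le K$. Each $D_t$ is known before $G_t$ is revealed, and $\sum_tD_t^*D_t=I_2$. For fixed $Z\in\CC^{L\times2}$, the partial products of
\[
\exp\Big(i\re\Tr(Z^*G_tD_t)+\tfrac14\|D_tZ^*\|_F^2\Big)
\]
form a bounded martingale with mean one. Since $\sum_t\|D_tZ^*\|_F^2=\|Z\|_F^2$, we get $\EE e^{i\re\Tr(Z^*Y_k)}=e^{-\|Z\|_F^2/4}$, which proves the claim.

\smallskip
\noindent\textbf{Conclusion.} Matching rows gives $\mathsf W_2^2(\mu[WE_kX],\mu[Y_k])\le\|WE_kX-Y_k\|_F^2/r$. Use the triangle inequality, the bound $\|A\|\le C_0\sqrt m$, \eqref{eq:round} and \eqref{eq:couple}. Since $X$ violates \eqref{eq:gauss}, we obtain
\[
\varepsilon\le C\Big(\rho+\frac{\Lambda+H+1}L\Big)+2\varepsilon_L .
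\]
Choose $\rho$ small in terms of $\varepsilon$, and then $C_\varepsilon$ large. This forces $\Lambda\ge c\varepsilon L$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:init}]
Write the points of $\CC^4$ as pairs $(y,y')$ of row vectors, and define the $2\times2$ matrix
\[
\mathsf H(\mu)=\int\sign(|y_1|-|y_1'|)\,(y^*y-y'^*y')\,d\mu .
\]
As in \cite{M}, $\mathsf H(\gamma)=\mathrm{Diag}(1,0)$. Indeed, the first entry is the mean absolute difference of two independent standard exponentials, and the others vanish by symmetry. The integrand is continuous $\gamma$-almost everywhere and has quadratic growth. By (F4), $\mathsf H$ is $\mathsf W_2$-continuous at $\gamma$. Choose $\varepsilon$ so that $\mathsf W_2^2(\mu,\gamma)\le\varepsilon$ implies $\|\mathsf H(\mu)-\mathsf H(\gamma)\|\le\delta_0^2/2$.

For $X=[x_0,z]$ with orthonormal columns, $X^*\hat CX=\mathsf H(\bar\mu)$, where $\bar\mu=\frac1K\sum_k\mu[WE_kX]$. Averaging the couplings in \eqref{eq:gauss} gives $\mathsf W_2^2(\bar\mu,\gamma)\le\varepsilon$. Every vector lies in the range of such an $X$, so $\|\hat C-x_0x_0^*\|\le\delta_0^2/2$. A leading unit eigenvector then satisfies $|x^*x_0|^2\ge1-\delta_0^2$.
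\end{proof}

For Proposition~\ref{pr:ties} we need a version of the $\varepsilon$-net theorem. Its proof is the double sampling argument of \cite{VC,HW}.

\begin{lemma}\label{lem:sample}
Let $|\mathcal D|\le m$, $0<\kappa\le1$ and $M\ge1$. Let $\mathcal H$ be a family of subsets of $\mathcal D$, each of size at least $\kappa m$, with at most $\Pi e^{\kappa t/100}$ traces on any $t$ elements. Keep each element independently with probability $\varrho=16M/(\kappa m)\le1/2$. With probability at least $1-2\Pi e^{-M}$, every member of $\mathcal H$ contains at least $M$ kept elements.
\end{lemma}

\begin{proof}
Declare each element that was not kept a ghost, independently with probability $\varrho/(1-\varrho)$. Suppose some member of $\mathcal H$ has fewer than $M$ kept elements, and choose one as a function of the kept set. Its number of ghosts is binomial with mean at least $15M$. By Chebyshev's inequality it is at least $8M$ with probability at least $1/2$.

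Now condition on the union of the kept elements and the ghosts. The types of its elements are independent fair coins. By Hoeffding's inequality, a trace of size at least $8M$ has fewer than $M$ kept elements with probability at most $e^{-2M}$. The expected number of traces on the union is at most $\Pi\big(1+2\varrho(e^{\kappa/100}-1)\big)^m\le\Pi e^M$. So the failure probability is at most $2\Pi e^{M}e^{-2M}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:ties}]
We use a small parameter $\omega\in(0,1)$, to be fixed in terms of $\alpha$. Until it is fixed, the constants $c,C$ do not depend on $\omega$. We take $L/(s+\log n)$, and hence $m/n$, large in terms of $\alpha$ and $\omega$. An event is called \emph{likely} if it fails with probability at most $C'e^{-c'L}$, where $c',C'$ depend on $\alpha$ and $\omega$.

\smallskip
\noindent\textbf{Step 1: Extracting independent variables.}
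Let $J=\{j:|x_0[j]|^2\ge\alpha/n\}$. Consider the matrix with entries $|J|^{-1/2}e^{-2\pi ijk/n}$, where $j\in J$ and $k\in\Omega$ satisfies $g_k\ge\alpha$. It has at least $\alpha K$ unit columns and squared norm at most $n/|J|\le1/\alpha$. By (F2), there is a set $\Omega_1$ of at least $cK$ of these frequencies such that
\[
\Phi=\big(x_0[j]e^{-2\pi ijk/n}\big)_{0\le j<n,\ k\in\Omega_1}\qquad\text{satisfies}\qquad\Phi^*\Phi\succeq\sigma^2I_{|\Omega_1|},
\]
where $\sigma>0$ depends only on $\alpha$.

Let $\Gamma=(\Phi^*\Phi)^{-1}\Phi^*$, a left inverse of $\Phi$ with $\|\Gamma\|\le1/\sigma$. We may realize the masks as
\[
W=W^0+\zeta\Gamma,\qquad W^0=W'(I_n-\sigma^2\Gamma^*\Gamma)^{1/2},
\]
where $W'$ and $\zeta/\sigma$ are independent standard Gaussian matrices. On $\mathcal P=\{1,\dots,L\}\times\Omega_1$ we then have $u_p=u_p^0+\zeta_p$, where $u^0=W^0\Phi$. Given $W^0$, these $u_p$ are independent and determine $W$.

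Put
\[
\mathcal I=[\log3,\log3+\omega],\qquad\cN=\{p\in\mathcal P:\ \beta_p\in\mathcal I,\ |u_p^0|\le1/\omega\}.
\]
For $p\in\cN$ we have $|u_p|\in[3,9/\alpha]$. Each $p\in\mathcal P$ satisfies $\PP(\beta_p\in\mathcal I)\le\omega$ and $\PP(|u_p^0|>1/\omega)\le\omega^2$. By Hoeffding's inequality over the $L$ independent rows, it is likely that
\begin{equation}\label{eq:counts}
|\cN|\le2\omega m,\qquad\#\{p\in\mathcal P:|u_p^0|>1/\omega\}\le2\omega^2m .
\end{equation}

Let $\cF_1$ be generated by $W^0$, the set $\cN$, the phases of the $u_p$ on $\cN$, and the values of the $u_p$ on $\mathcal P\setminus\cN$. Beyond $W^0$, this reveals one function of each $u_p$ separately. So the $\beta_p$, $p\in\cN$, are independent given $\cF_1$. If $\phi_p$ is the phase of $u_p$, the conditional density of $\beta_p$ on $\mathcal I$ is proportional to
\[
\exp\Big(2\beta-\big|e^{\beta+i\phi_p}/g_{k(p)}-u_p^0\big|^2/\sigma^2\Big).
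\]
Its logarithmic derivative is at most $C/\omega$ in absolute value. Hence
\begin{equation}\label{eq:density}
\text{given $\cF_1$, each $\beta_p$ with $p\in\cN$ has density between $c/\omega$ and $C/\omega$ on $\mathcal I$.}
\end{equation}

Let $W^1=\EE(W\mid\cF_1)$. Then $W-W^1=\zeta'\Gamma$, where, given $\cF_1$, the entries of $\zeta'$ are independent, centered and bounded by $C\omega$. By Lemma~\ref{lem:block} it is likely that $\|A_{W-W^1}\|\le C\omega\sqrt m$. In that case
\begin{equation}\label{eq:except}
\#\{p:|\psi_p^W(z)-\psi_p^{W^1}(z)|>1\}\le C\omega^2m\qquad\text{for every unit }z .
\end{equation}

\noindent\textbf{Step 2: Many measurements move in each direction.}
A \emph{test} is a triple $(z,S_+,S_-)$, where $z\perp x_0$ is a unit vector and $S_\pm\subset\Omega_1$ have size at least $|\Omega_1|/2$. For a test, a matrix $V$ and $a>0$, define the disjoint sets
\[
\cN_\pm^V(a)=\{p\in\cN:\ k(p)\in S_\pm,\ \pm\psi_p^V(z)\ge a\}.
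\]
Fix $V$, $a$, $\cN$ and the phases. The function $p\mapsto\psi_p^V(z)$ depends real-linearly on $z$. By (F3), as the test varies, the number of traces of the pair $(\cN_+^V(a),\cN_-^V(a))$ on any $t$ indices is at most
\begin{equation}\label{eq:traces}
4^n\nu^{-4n-2}e^{2\nu t}\qquad(0<\nu\le1).
\end{equation}

For $k\in\Omega_1$ let
\[
O_k^\pm=\big\{(y,y')\in\CC^4:\ 3/g_k\le|y_1|\le3e^\omega/g_k,\ \ \pm\re(\overline{y_1}y_2)/|y_1|\ge4\big\}.
\]
Consider the subset on which $|y_1|$ lies in the middle third of this range, $|y_2|\le6$, and $\pm\re(\overline{y_1}y_2)/|y_1|\ge5$. It has Gaussian measure at least $c\omega$, and its $\omega/10$-neighbourhood lies in $O_k^\pm$. Markov's inequality under an optimal coupling gives, for any probability measure $\mu$,
\[
\mu(O_k^\pm)\ge c\omega-100\,\omega^{-2}\,\mathsf W_2^2(\mu,\gamma).
\]
Apply this to $\mu[WE_kX]$ with $X=[x_0,z]$, and sum over $k\in S_\pm$. Use Proposition~\ref{pr:gauss} with $\varepsilon$ a small multiple of $\omega^3$. It is then likely that, for every test and each sign, at least $c\omega m$ indices satisfy $k(p)\in S_\pm$, $\beta_p\in\mathcal I$ and $\pm\psi_p^W(z)\ge4$. By \eqref{eq:counts} and \eqref{eq:except}, for small $\omega$ it is likely that
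\begin{equation}\label{eq:large}
|\cN_\pm^{W^1}(3)|\ge c\omega m\qquad\text{for every test.}
\end{equation}

\noindent\textbf{Step 3: Ties at scale $1/m$.}
Cut $\mathcal I$ into $N=\lceil C_3\omega m\rceil$ equal cells, where $C_3\ge1$ is a large constant independent of $\omega$. Call $(p,q)\in\cN^2$ a \emph{double} if $\beta_p<\beta_q$, the two values lie in the same cell, and no other index of $\cN$ has its value in that cell. Distinct doubles are disjoint.

Condition on $\cF_1$, and suppose $|\cN|\le2\omega m$. By \eqref{eq:density}, the expected number of values in any cell is at most $C|\cN|/N\le1/2$. So a given pair of distinct indices is a double with probability at least $N\cdot\frac12(c/N)^2\cdot\frac12$. For fixed disjoint subsets $\cN_+,\cN_-\subset\cN$ of size at least $c\omega m$, the expected number of doubles in $\cN_+\times\cN_-$ is therefore at least $c\omega m$.

Moving one $\beta_p$ affects at most two cells, so it changes this number by at most $2$. By McDiarmid's inequality, the number is at least half its mean, except with probability $e^{-c\omega m}$.

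The family of pairs $(\cN_+^{W^1}(3),\cN_-^{W^1}(3))$ is $\cF_1$-measurable. Take a union bound over those members in which both sets have the size required in \eqref{eq:large}. Use \eqref{eq:traces} with $t\le m$ and $\nu$ a small multiple of $\omega$. Since $m/n$ is large, the total failure probability is at most $e^{-c\omega m}$.

It is thus likely that every test has at least $c\omega m$ doubles in $\cN_+^{W^1}(3)\times\cN_-^{W^1}(3)$. At most $C\omega^2m$ of them contain an index counted in \eqref{eq:except}. We now fix $\omega$ small enough. For some $\kappa=\kappa(\alpha)\in(0,1]$, it is likely that
\begin{equation}\label{eq:doubles}
\text{every test has at least $\kappa m$ doubles in }\cN_+^W(2)\times\cN_-^W(2).
\end{equation}

\noindent\textbf{Step 4: Ties at scale $M/m^2$.}
Let $\cF_2$ be generated by $\cF_1$, the cell of each $\beta_p$ with $p\in\cN$, and the order within each double. Put $W^2=\EE(W\mid\cF_2)$. The cells have length at most $1/m$, so $W-W^2=\zeta''\Gamma$ with $|\zeta''_p|\le C/m$. Each row of $W-W^2$ then has norm at most $C\sqrt K/m\le1/2$. Hence $|\psi_p^W(z)-\psi_p^{W^2}(z)|\le1/2$ for all $p$ and all unit $z$, and
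\begin{equation}\label{eq:sandwich}
\cN_\pm^W(2)\subset\cN_\pm^{W^2}(3/2)\subset\cN_\pm^W(1).
\end{equation}

Condition on $\cF_2$. The set $\mathcal D$ of doubles is now fixed, and the gaps $\beta_q-\beta_p$ of distinct doubles are independent. By \eqref{eq:density}, each $(\beta_p,\beta_q)$ has a density comparable to the uniform one on a triangle. So for $0<t\le1$, its gap is at most $t/m$ with probability at least $c_4t$, where $c_4=c_4(\alpha)$.

Let $\varrho=16M/(\kappa m)$, which is at most $\min\{c_4,1/2\}$ when $c_1$ is small. Using extra randomness, we can keep each double independently with probability exactly $\varrho$, in such a way that every kept double has gap at most $\varrho/(c_4m)\le C_1M/m^2$.

Let $\mathcal H$ consist of those sets $\mathcal D\cap\big(\cN_+^{W^2}(3/2)\times\cN_-^{W^2}(3/2)\big)$ that have at least $\kappa m$ elements. This family is $\cF_2$-measurable. A set of $t$ doubles involves $2t$ indices, so \eqref{eq:traces} with $\nu=\kappa/400$ shows that Lemma~\ref{lem:sample} applies with $\Pi=e^{Cn}$. Except with probability $2e^{Cn-M}\le e^{-M/2}$, every member of $\mathcal H$ contains $M$ kept doubles. If \eqref{eq:doubles} also holds, then by \eqref{eq:sandwich} every test has $M$ kept doubles in $\cN_+^W(1)\times\cN_-^W(1)$.

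Finally, given $z$ and $\tau$, let $\tau_0$ be a median of $(\tau_k)_{k\in\Omega_1}$. Take $S_+=\{k\in\Omega_1:\tau_k\ge\tau_0\}$ and $S_-=\{k\in\Omega_1:\tau_k\le\tau_0\}$. The $M$ kept doubles of the test $(z,S_+,S_-)$ satisfy \eqref{eq:ties}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:step}]
The refinement step commutes with a global phase, so we assume $x^*x_0>0$. As $\delta\le1/2$, we have $\|x-x_0\|\le2\delta$ and
\[
x_\star:=\frac{x_0}{x^*x_0}=x+d_\star,\qquad x^*d_\star=0,\qquad\|d_\star\|\le2\delta .
\]

\noindent\textbf{Bounding the optimal value.} For complex numbers $y,y'$ with $|y|\ge1/2$ and $|y+y'|\ge1/2$,
\begin{equation}\label{eq:taylor}
\big|\log|y+y'|-\log|y|-\re(y'/y)\big|\le16|y'|^2 .
\end{equation}
For $|y'|\le1/4$ this follows from the series for $\log(1+y'/y)$. Otherwise the left side is at most $4|y'|\le16|y'|^2$.

For $p\in T$ we have $|v_p|\ge1/2$ and, by \eqref{eq:basic}, $|(Ax_\star)_p|\ge|u_p|\ge1/2$. So \eqref{eq:taylor} gives
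\begin{equation}\label{eq:lin}
\sum_{p\in T}\Big|\log|v_p|+\re\frac{(Ad_\star)_p}{v_p}-\log|(Ax_\star)_p|\Big|\le16\|Ad_\star\|^2\le Cm\delta^2 .
\end{equation}
The point $d=d_\star$, $\lambda_k=\log g_k$, $t_p=\beta_p-\log(x^*x_0)$ is feasible for \eqref{eq:LP}. Hence the optimal value is at most $Cm\delta^2$.

\smallskip
\noindent\textbf{Expanding a minimizer.} Let $(d,\lambda,t)$ be a minimizer. Put $\tau_k=\lambda_k-\log g_k$ and
\[
f=d-d_\star=ax_0+\Delta z,\qquad a\in\CC,\quad\Delta\ge0,\quad z\perp x_0,\quad\|z\|=1 .
\]
Since $f\perp x$, we have $|a|\le\delta\|f\|$, and so $\|f\|\le2\Delta$. By Cauchy--Schwarz,
\[
\sum_{p\in T}\Big|\frac{(Af)_p}{v_p}-\frac{(Af)_p}{u_p}\Big|\le4\|Af\|\,\|u-v\|\le Cm\delta\Delta .
\]
Also $\re((Af)_p/u_p)=\re a+\Delta\psi_p^W(z)/|u_p|$. Combine these facts with \eqref{eq:lin} and the bound on the optimal value. For a real number $\bar t$ independent of $p$, we obtain
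\begin{equation}\label{eq:expand}
t_p=\bar t+\beta_p+\tau_{k(p)}+\Delta\frac{\psi_p^W(z)}{|u_p|}+\epsilon_p\quad(p\in T),\qquad\sum_{p\in T}|\epsilon_p|\le Cm\delta(\delta+\Delta).
\end{equation}

\noindent\textbf{Using the near ties.} Take the $M$ pairs given by Proposition~\ref{pr:ties} for this $z$ and $\tau$. Their indices belong to $T_0$. Such an index misses $T$ only if $|u_p-v_p|>1$. This happens for at most $\|u-v\|^2\le Cm\delta^2\le M/2$ indices when $C_2$ is large.

For each remaining pair we have $b_p<b_q$, and hence $t_p\le t_q$. By \eqref{eq:ties} and \eqref{eq:expand},
\[
0\ge t_p-t_q\ge-\frac{C_1M}{m^2}+\frac{2\alpha}9\Delta-|\epsilon_p|-|\epsilon_q| .
\]
There are at least $M/2$ such pairs and they are disjoint. Averaging over them gives
\[
\frac{2\alpha}9\Delta\le\frac{C_1M}{m^2}+C\,\frac mM\,\delta(\delta+\Delta).
\]
Since $m\delta/M\le1/C_2$, a large $C_2$ lets us absorb the last $\Delta$ into the left side. This yields $\Delta\le C_2\max\{m\delta^2/M,\,M/m^2\}$.

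The vector $x+d=x_\star+f$ has norm at least one, and its component orthogonal to $x_0$ is $\Delta z$. Therefore $\dist(x^+,x_0)\le\Delta$.
\end{proof}

\end{document}
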